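# HOW MUCH FEEDBACK DOES LABEL NOISE DETECTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Some label noise detectors summarise the recorded labels once and compute every score from that summary. Others use their current verdicts to decide what evidence to gather next. We determine what this feedback is worth. A stage applies an arbitrary linear operator to the labels, and its budget is the operator's Hilbert–Schmidt norm relative to the precision of the result. For Gaussian features in $d$ dimensions, a linear class boundary and bounded instance-dependent noise, we prove matching lower and upper bounds: detection error $\varepsilon$ in $r$ stages requires budget $d^{\Theta(\varepsilon^{-1/r})}$. At polynomial budget, $\Theta(\log(1/\varepsilon))$ stages are therefore necessary and sufficient. We also determine the trade-off when the flip rate is $s$-Hölder, where the stage count becomes $\log\log(1/\varepsilon)/\log(1+s)+O(1)$. Class-conditional noise needs only one stage. Neighbour voting and fixed-feature training with prescribed weights are single-stage procedures. Under arbitrarily weak, smooth instance dependence, they have an error floor that no polynomial search over kernels, weights, horizons and readouts removes.

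## 1 INTRODUCTION

Building a label noise detector involves deciding how often to return to the labels. A detector may gather its evidence once, or it may let a provisional answer determine the next measurement. We characterise the accuracy available from each number of returns.

Neighbour methods compare a label with those around it (Zhu et al., 2022). Area under the margin (AUM; Pleiss et al., 2020) and forgetting (Toneva et al., 2019) read a training trajectory. Confident learning (Northcutt et al., 2021) and co-teaching (Han et al., 2018) revisit the labels after fitting a model. Anonymous (2026) places these methods in one space of sources, propagation operators and queries. That work shows that fixed-feature softmax training sees the labels only through a linear *label-response operator*, so one summary serves an entire configuration search. It characterises the information needed to predict a detector's behaviour. We ask what information is needed for the detector to be right.

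Suppose an annotator confuses cats and foxes at a constant rate. With Gaussian features, the label-weighted feature mean then points exactly along the normal to the class boundary. Now let the rate vary slightly with the image. The boundary can be tilted while the variation restores every low-order label moment. A summary chosen in advance misses the tilt. A second summary, concentrated near the estimated boundary, reveals it but can miss a smaller one. We show that this continues at every scale, and we compute the scales.

**Contributions.** The paper has three connected results.

1. **Necessity of feedback:** a lower bound for every $r$-stage detector, allowing arbitrary operators, unlimited computation and complete knowledge of the feature distribution (Section 3).
2. **Optimal use of feedback:** a detector matching this bound for each number of stages and each Hölder exponent of the noise (Section 4).
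3. **A strict hierarchy:** the resulting law relating stages, budget and accuracy, including the number of stages needed at polynomial budget (Section 5).

## 2 A Stagewise Language for Detector Evidence

**Instance-dependent noise.** Features $X$ follow the standard Gaussian measure $\gamma$ on $\mathbb R^d$, with $d\ge2$. The clean label is $\operatorname{sgn}\langle w,X\rangle$ for an unknown unit vector $w$. The recorded label $\widetilde Y$ is its flip with probability $\eta(X)$, and $D$ indicates a flip. Fix $0<\eta_-<\eta_+<1/2$, $s\in[0,1]$ and $0<\zeta\le\eta_+-\eta_-$. An *instance* consists of $w$ and a Borel function $\eta$ with

$$
\eta_-\le\eta(x)\le\eta_+,\qquad |\eta(x)-\eta(x')|\le\zeta\min\{1,\|x-x'\|^s\}. \tag{1}
$$

Thus $\zeta$ measures the strength of instance dependence. The case $s=0$ imposes no continuity and is a form of bounded noise (Massart & Nédélec, 2006). The case $s=1$ requires a Lipschitz flip rate. The instance is described by its *label function*

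$$
\pi(x)=\mathbb E[\widetilde Y\mid X=x]=B(x)\operatorname{sgn}\langle w,x\rangle,\qquad B=1-2\eta\ge h:=1-2\eta_+ .
$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\eta_-,\eta_+,s$. Their values may change between lines.

**Definition 1 (Staged detector).** An *$r$-stage detector with budget $S$* knows $\gamma$ and the parameters in (1). At stage $j$ it chooses a linear operator $A_j$ from $L^2(\gamma)$ to a separable Hilbert space and receives a reply $F_j$, where

$$
\|A_j\|_{\mathrm{HS}}\le S,\qquad \|F_j-A_j\pi\|\le1. \tag{2}
$$

Each choice may depend measurably on earlier replies and on a random seed. After stage $r$, the detector outputs a score $Q(x,y)$ and flags the examples with positive scores.

The *detection error* is $\mathbb P(\mathbf 1\{Q(X,\widetilde Y)>0\}\ne D)$. We also consider the area under the receiver operating characteristic curve (AUROC) of $Q$ against $D$, with half credit for ties. Worst cases range over instances and admissible replies, in expectation over the seed.

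**Meaning of the budget.** Measuring $m$ bounded label statistics to precision $\tau$ has budget at most $\sqrt m/\tau$. The model therefore contains batched statistical queries (Kearns, 1998). A field $x\mapsto\int K(x,x')\pi(x')\,d\gamma(x')$, known to root-mean-square precision $\tau$, has budget $\|K\|_{L^2(\gamma\otimes\gamma)}/\tau$. Conversely, the empirical version of $A_j\pi$ on $n$ fresh examples has mean squared error at most $S^2/n$. The tolerance in (2) is thus the size of the sampling error from $S^2$ examples.

Every message depending on a binary label is affine in that label. Its label-free part is known, so masks that inspect an example's own label are covered. Table 1 gives the resulting stage counts.

| Detector mechanism | Label evidence gathered | Stages |
|---|---|---|
| Neighbour or kernel voting | One propagated label field | 1 |
| Fixed-feature softmax training with prescribed weights; any horizon and readout | Weighted feature–label moments | 1 |
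| Confident learning on such a model | Fit, thresholds, confident joint | 3 |
| Fixed-feature co-teaching with $q$ mask updates | New moments after each update | $q+1$ |
| $q$ full-batch gradient steps on any network | One Jacobian–label moment per step | $q$ |

Table 1: **Stages used by detector mechanisms.** Configurations specified in advance share their stages, since their operators can be stacked.

**Class-conditional noise.** If the flip rate depends only on the clean class and is at most $\eta_+$, then $\int x\pi\,d\gamma$ is a multiple of $w$ with coefficient at least $h\sqrt{2/\pi}$. One stage with budget $O(\sqrt d/\varepsilon)$ gives error $\varepsilon$. This is the averaging algorithm (Servedio, 1999).

## 3 Information Requirements for Detection

**The governing quantities.** For integers $k,r\ge1$, put

$$
\lambda=\zeta k^{-1-s/2},\qquad N_r=\sum_{j=0}^{r-1}(1+s)^j . \tag{3}
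$$

Starting from $\sigma=1$, $r$ applications of $\sigma\mapsto\lambda\sigma^{1+s}$ give $\lambda^{N_r}$. This map describes the best possible progress of one stage with budget $(d/k)^{\Theta(k)}$.

**Theorem 1 (Necessity of feedback).** *Let $k\ge1$ and $1\le r\le d/2$. Every $r$-stage detector with budget*

$$
S\le\frac1{3r^2}\Big(\frac d{8k}\Big)^{k/4}
$$

*has worst-case detection error at least $(c\lambda)^{N_r}$. Its worst-case value of $1-\mathrm{AUROC}$ is at least $(c\lambda)^{2N_r}$.*

The proof constructs $r+1$ instances whose boundaries differ by successively smaller tilts. Each tilt is compensated by a change in the flip rate. The compensation preserves all low-order moments in two directions, *conditionally on every earlier direction* (Section B). An operator chosen without knowing those two directions cannot detect the change (Section C). Each stage consequently uncovers only one tilt. The main difficulty is to fit all the compensations within the single constraint (1).

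**Consequences for configuration search.** A fixed-feature configuration consists of a Hilbert-space feature map with $\|\Phi\|\le1$, a weight $0\le v\le1$, a ridge strength $\rho\ge0$, an initial state and a step size at most $2/(1+\rho)$. It runs gradient descent on the population cross-entropy

$$
\int v\,\big[\log(2\cosh\langle W,\Phi\rangle)-\pi\langle W,\Phi\rangle\big]\,d\gamma+\tfrac\rho2\|W\|^2 .
$$

**Corollary 1 (Indistinguishable training histories).** *Fix $\zeta$ and $\nu\ge1$. There is $c_\nu>0$ such that the following holds for all large $d$. For any list of at most $d^\nu$ configurations, there are two instances whose clean labels differ with probability at least $c_\nu$. Yet their logits agree within $d^{-\nu}$ at every input, in every configuration, throughout the first $d^\nu$ steps.*

Here $c_\nu$ may depend on the noise parameters. The statement includes infinite-dimensional kernels and Lipschitz noise of arbitrarily small amplitude. No readout that tolerates such logit perturbations can distinguish the two instances.

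## 4 From Feedback to Optimal Detection

**Magnifying the current boundary.** For a unit vector $u$ and $0<\sigma\le1$, let

$$
M=I-(1-\sigma)uu^\top .
$$

The function $\pi\circ M$ magnifies a band of width $\sigma$ around $u^\perp$. Its Gaussian moments are linear measurements of $\pi$. If $w$ is within angle about $\sigma$ of $u$, angular errors shrink by a factor of order $\sigma$ when the magnification is undone. For $s>0$, magnification also reduces the variation of the flip rate across the band by $\sigma^s$.

**Staged detection: localise, measure, update.**

1. Start with $M=I$.
2. Measure the Hermite coefficients of $\pi\circ M$ up to degree $Ck$.
3. Choose an instance consistent with all replies, and let $u$ be its normal.
4. Reduce $\sigma$ and repeat from step 2. Finally output $Q(x,y)=-y\langle u,x\rangle$.

**Theorem 2 (A matching detector).** *Let $1\le k\le d$, $r\ge1$ and $(C\lambda)^{N_r}\le\varepsilon<1$. There is a deterministic $r$-stage detector with budget $(2d/k)^{Ck}/\varepsilon$ whose detection error is always at most $\varepsilon$ and whose AUROC is always at least $1-\varepsilon^2$.*

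The proof separates two boundaries using polynomials concentrated within angle about $1/k$ of a hyperplane. For nearby boundaries, it differentiates such a polynomial across the band. The resulting test cancels all variation of the flip rate along the band (Section D).

**An explicit update.** Step 3 specifies the information required, without bounding running time. Under moderate instance dependence, a spectral computation suffices.

**Proposition 1 (Spectral feedback).** *Suppose $(C\zeta)^{N_r}\le\varepsilon<1$. The accuracy in Theorem 2 is attained with budget $Cd/\varepsilon$ by the following updates. First normalise the estimate of $\int x\pi\,d\gamma$. In each later stage, estimate*

$$
\Gamma=\int\big(\langle u,x\rangle xx^\top-ux^\top-xu^\top\big)\,\pi(Mx)\,d\gamma(x),
$$

*take its lowest eigenvector $\widehat v$ with $\langle u,\widehat v\rangle\ge0$, and replace $u$ by the normalisation of $M^{-1}\widehat v$.*

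## 5 Stages, Budget and Accuracy

Let $S_r(d,\varepsilon)$ be the infimal budget with which $r$ stages achieve worst-case detection error $\varepsilon$. In this section, implicit constants may also depend on $\zeta$.

**Corollary 2 (The feedback hierarchy).** *Fix the noise parameters. There are $\varepsilon_0,\nu_0>0$ such that the following statements hold for all large $d$.*

1. *If $d^{-1/2}\le\varepsilon\le\varepsilon_0$ and $1\le r\le(\log d)^2$, then*
$$
\log S_r(d,\varepsilon)=\Theta\big(\varepsilon^{-1/\beta_r}\log d\big),\qquad \beta_r=(1+s/2)N_r .
$$
*The implicit constants do not depend on $r$.*
2. *Fix $\nu\ge\nu_0$ and let $1/d\le\varepsilon\le\varepsilon_0$. With constants depending also on $\nu$, the least number of stages achieving error $\varepsilon$ at budget $d^\nu$ is*
$$
\Theta\big(\log(1/\varepsilon)\big)\quad(s=0),\qquad \frac{\log\log(1/\varepsilon)}{\log(1+s)}+O(1)\quad(0<s\le1).
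$$

| Flip rate | One stage | Two stages | Three stages | Stages at polynomial budget |
|---|---|---|---|---|
| Class-conditional | $1$ | $1$ | $1$ | $1$ |
| Lipschitz | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/9}$ | $\varepsilon^{-2/21}$ | $\log_2\log(1/\varepsilon)+O(1)$ |
| Bounded | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ | $\Theta(\log(1/\varepsilon))$ |

Table 2: **Feedback lowers the exponent of the dimension.** The middle columns give the order of $\log S_r/\log d$.

**Every stage matters.** At $s=0$ and $\varepsilon=d^{-1/2}$, the optimal budget is $\exp(\Theta(d^{1/(2r)}\log d))$. For every fixed $r$, one more stage therefore gives a superpolynomial saving. Taking $k=\lfloor d/16\rfloor$ in Theorem 1 also shows that one stage needs budget $2^{\Omega(d)}$ to reach error $c\zeta d^{-1-s/2}$.

## 6 Related Work and Scope

**Retained label information.** The view of a detector as a linear measurement of labels under a known feature measure comes from Anonymous (2026). Its Theorem 2 expresses the ambiguity of one summary as an $L^1$ distance. Our construction for $s=0$ uses a weighted form of the same classical duality at each scale.

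**Learning with b-ounded noise.** Localisation originates in margin-based active learning (Balcan et al., 2007). Awasthi et al. (2015) show that averaging and hinge-loss minimisation fail under bounded noise. Awasthi et al. (2016) succeed with logarithmically many phases of localised polynomial regression, so the sufficiency of logarithmic feedback for $s=0$ is essentially theirs. Gaussian magnification appears in Diakonikolas et al. (2018). To our knowledge, the lower bound on the number of phases, the optimal budget for a given number of phases, and the Hölder laws are new.

**Statistical queries and interaction.** Hiding a moment-matched perturbation in a random subspace is due to Diakonikolas et al. (2017). Diakonikolas et al. (2021) connect it to $L^1$ duality. Related lower bounds for bounded noise concern biased halfspaces and testable learning (Diakonikolas et al., 2022; 2026), and hold regardless of the number of rounds. Our problem is easy with enough rounds, which is why moments must be matched conditionally along a chain.

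Kasiviswanathan et al. (2011) separate adaptive from non-adaptive queries using masked parities. Joseph et al. (2020) obtain round hierarchies in local privacy from pointer chasing. For halfspaces, Daniely & Feldman (2019) and Dagan & Feldman (2020) show that some interaction is needed when the feature distribution is unknown. Here that distribution is a known Gaussian, and the bounds match for each number of rounds.

**Scope and limitations.** The results concern two classes, Gaussian features and a boundary through the origin. The lower bound applies to any family containing these instances. As with other statistical-query bounds, it concerns detectors that tolerate the perturbations in (2). It does not constrain unrestricted computation on individual labelled examples. We do not claim that step 3 of Section 4 is computationally efficient. Proposition 1 efficiently attains the stage counts in Corollary 2(2) when $\zeta$ is below a constant.

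## 7 Conclusion

Label noise detectors form a strict hierarchy according to how often their conclusions determine new measurements. A reusable summary suffices for class-conditional noise. Under instance dependence, no fixed number of stages reaches vanishing error at polynomial budget. The regularity of the flip rate determines how many stages are needed, and repeated magnification of the estimated boundary attains that number.

## Reproducibility Statement

The paper contains no experiments. Sections A to E prove all results.

## A POLYNOMIALS AGAINST THE GAUSSIAN WEIGHT

A low-degree polynomial cannot concentrate its Gaussian mass on a short interval or far from the origin. We record the classical inequalities in the form needed. Let $\phi$ be the standard normal density and put

$$
\mathcal X_k=\{p\phi:\deg p\le k\}.
$$

Norms on $\mathcal X_k$ use Lebesgue measure.

**Lemma 1 (Local and tail bounds).** *For $k\ge1$ and $f\in\mathcal X_k$,*

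$$
\|f\|_\infty\le2\sqrt k\,\|f\|_1,\qquad \|f\|_\infty\le Ck^{1/4}\|f\|_2,\qquad \|f'\|_\infty\le Ck^{3/4}\|f\|_2 .
$$

*If $|x|\ge4\sqrt k$, then $|f(x)|\le e^{-x^2/4}\|f\|_\infty$.*

*Proof.* The space $\mathcal X_k$ is spanned by eigenfunctions of $-\partial^2+x^2$ with eigenvalues at most $2k+1$. Hence $\|f'\|_2\le\sqrt{2k+1}\|f\|_2$, and

$$
\|f\|_\infty^2\le\|f\|_2\|f'\|_2\le\sqrt{2k+1}\,\|f\|_2^2\le\sqrt{2k+1}\,\|f\|_1\|f\|_\infty .
$$

This gives the first two bounds. Applying the second to $f'\in\mathcal X_{k+1}$ gives the third.

Write $f=pe^{-x^2/2}$. On $[-\sqrt k,\sqrt k]$ we have $|p|\le e^{k/2}\|f\|_\infty$. Chebyshev's growth inequality gives $|p(x)|\le e^{k/2}(2|x|/\sqrt k)^k\|f\|_\infty$ outside this interval. The tail bound follows from $1/2+\log(2t)\le t^2/4$ for $t\ge4$. □

## B TILTING THE BOUNDARY WITHOUT CHANGING LOW MOMENTS

**Proposition 2 (A conditionally matched chain).** *For all $k,r\ge1$ there are scales with $\sigma_0=1$, $0<\sigma_j\le\sigma_{j-1}/2$ and $\sigma_r\ge(c\lambda)^{N_r}$, and label functions $\pi_1,\dots,\pi_{r+1}$, with the following properties.*

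1. *The function $\pi_j$ is an instance on $\mathbb R^j$ with clean label $\operatorname{sgn}t_j$, where $t_j=\sum_{i\le j}\sigma_{i-1}x_i$.*
2. *For $j\le r$, almost every $\xi\in\mathbb R^{j-1}$ and every polynomial $p$ of degree at most $k$ in each variable,*

$$
\iint(\pi_{j+1}-\pi_j)(\xi,x,y)\,p(x,y)\,\phi(x)\phi(y)\,dx\,dy=0. \tag{4}
$$

**Setting.** Put $a=1-\eta_--\eta_+$, $\delta_j=\sigma_j/\sigma_{j-1}$, $t_0=0$ and $z_j=t_{j-1}/\sigma_{j-1}$. At step $j$ we abbreviate

$$
\xi=(x_1,\dots,x_{j-1}),\quad x=x_j,\quad y=x_{j+1},\quad z=z_j,\quad \delta=\delta_j,\quad \sigma=\sigma_{j-1}.
$$

Then $z$ depends only on $\xi$, with $\|\nabla_\xi z\|\le2/\sigma$, and $z_{j+1}=(z+x)/\delta$. The change of clean label is

$$
g=\operatorname{sgn}t_{j+1}-\operatorname{sgn}t_j=\operatorname{sgn}(z+x+\delta y)-\operatorname{sgn}(z+x).
$$

The bound $|B-a|\le\zeta$ ensures $\eta\in[\eta_-,\eta_+]$. For $s=0$ it implies all of (1).

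### B.1 Bounded noise

*Proof of Proposition 2 for $s=0$.* Let $\omega(z)=(1+z^2/k)^{-1}$. We construct $\pi_j=a\operatorname{sgn}t_j+b_j$ with

$$
|b_j|\le\zeta\,(1-\omega(z_j)), \tag{5}
$$

starting from $b_1=0$. This invariant reserves part of the noise allowance for the next correction. It prevents the corrections from accumulating over the $r$ steps.

Fix $\xi$ and a polynomial $p$ as in (4), normalised by $\int|p|\,d\gamma=1$. Put $m(y)=\phi(y)\int|p(x,y)|\phi(x)\,dx$, which is a probability density. Lemma 1 in the variable $x$ gives

$$
|p(x,y)|\phi(x)\phi(y)\le C\sqrt k\,\omega(x)\,m(y). \tag{6}
$$

Lemma 1 in $y$, integrated over $x$, gives $m(y)\le2\sqrt k\,e^{-y^2/4}$ for $|y|\ge4\sqrt k$. Consequently

$$
\int|y|\,\omega(y)^{-1}m(y)\,dy\le C\sqrt k .
$$

For fixed $y$, the function $g$ is supported on an interval of length $\delta|y|$, on which $|x+z|\le|y|$. On this interval,

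$$
\omega(x)\le2\omega(z)/\omega(x+z)\le2\omega(z)/\omega(y).
$$

Hence (6) yields $\int|pg|\,d\gamma\le C\delta k\,\omega(z)$. The convolution formula for Cauchy densities gives

$$
\int\omega(x)\,\omega\Big(\frac{z+x}\delta\Big)dx=\frac{\pi\delta\sqrt k}{1+\delta}\,\omega\Big(\frac z{1+\delta}\Big)\le2\pi\delta\sqrt k\,\omega(z).
$$

Using (6) again, we obtain an absolute constant $C_0\ge2$ such that

$$
\int|p|\,\big(a|g|+\zeta\omega(z_{j+1})\big)\,d\gamma\le C_0\delta k\,\omega(z).
$$

Choose $\delta=\zeta/(C_0k)$ at every step. Together with (5), this gives

$$
\Big|\int p\,(b_j-ag)\,d\gamma\Big|\le\zeta(1-\omega(z))+a\int|pg|\,d\gamma\le\int|p|\,\zeta(1-\omega(z_{j+1}))\,d\gamma .
$$

The inequality between the outer terms is homogeneous in $p$. After integration over $\xi$, it holds for all such polynomials with bounded measurable coefficients depending on $\xi$. On this subspace of $L^1\big(\zeta(1-\omega(z_{j+1}))\,d\gamma\big)$, the functional $p\mapsto\int p(b_j-ag)\,d\gamma$ has norm at most one. By Hahn–Banach it is represented by a Borel function $\psi$ with $|\psi|\le1$.

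Set $b_{j+1}=\zeta(1-\omega(z_{j+1}))\psi$. Then (5) persists, and $\pi_{j+1}-\pi_j=ag+b_{j+1}-b_j$ satisfies (4). Finally, $\sigma_r=(\lambda/C_0)^r$. □

### B.2 Hölder noise

*Proof of Proposition 2 for $0<s\le1$.* Choose $\delta_j=c_02^{-j}\lambda\sigma_{j-1}^s$, with $c_0$ small. We construct $\pi_j=B_j\operatorname{sgn}t_j$, starting from $B_1=a$, where $B_j$ is Lipschitz and

$$
|B_j|\le1,\qquad \|\nabla B_j\|\le\sqrt k/\sigma_{j-1},\qquad |\partial_{x_j}B_j|\le\sqrt k . \tag{7}
$$

Derivative bounds denote Lipschitz bounds. Constants $C$ below do not depend on $c_0$.

Equip $\mathcal X_k$ with its $L^2$ norm, and let $\Lambda_x\in\mathcal X_k$ represent evaluation at $x$. Lemma 1 gives

$$
\|\Lambda_x\|\le Ck^{1/4},\qquad \|\partial_x\Lambda_x\|\le Ck^{3/4},\qquad \int_{|x|\ge4\sqrt k}|x|\,\|\Lambda_x\|\,dx\le C. \tag{8}
$$

**Moments to be cancelled.** The integrals of $B_jg$ against $\mathcal X_k$ in the variable $x$ are represented by

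$$
G(\xi,y)=\int B_jg\,\Lambda_x\,dx=2\int_{-z-\delta y}^{-z}B_j(\xi,x)\Lambda_x\,dx .
$$

By (7) and (8),

$$
\|G\|\le C\delta|y|k^{1/4},\qquad \|\partial_yG\|\le C\delta k^{1/4},\qquad \|\nabla_\xi G\|\le C\delta|y|k^{3/4}/\sigma .
$$

For the last bound, substitute $x=-z-\theta\delta y$ with $\theta\in[0,1]$ before differentiating.

**Removing growth in $y$.** Let $\chi$ equal one for $|y|\le4\sqrt k$, vanish for $|y|\ge5\sqrt k$, and interpolate linearly. Define

$$
\widetilde G(\xi,y)=\chi(y)G(\xi,y)+\int(1-\chi(y'))\,G(\xi,y')\,\langle\Lambda_{y'},\Lambda_y\rangle\,dy' .
$$

The reproducing property shows that $G$ and $\widetilde G$ have the same integrals against $\mathcal X_k$ in $y$. The bounds (8) give

$$
\|\widetilde G\|\le C\delta k^{3/4},\qquad \|\partial_y\widetilde G\|+\sigma\|\nabla_\xi\widetilde G\|\le C\delta k^{5/4}. \tag{9}
$$

**A correction vanishing on the boundary.** For $v\in\mathbb R$ and $\ell=c/\sqrt k$, let

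$$
m_v(x)=\min\{1,|x-v|/\ell\},\qquad T_v=\int m_v(x)\,\Lambda_x\otimes\Lambda_x\,dx .
$$

Since $\int(1-m_v)=\ell$, we have $\|I-T_v\|\le C\ell\sqrt k\le1/2$ for small $c$. Since $\int|m_v-m_{v'}|\le2|v-v'|$, both $T_v$ and its inverse are $C\sqrt k$-Lipschitz in $v$.

Take $v=-z-\delta y$, the location of the new boundary, and put

$$
f_{\xi,y}=-T_v^{-1}\widetilde G(\xi,y),\qquad b_j=\operatorname{sgn}(x-v)\,m_v(x)\,f_{\xi,y}(x),\qquad B_{j+1}=B_j+b_j .
$$

Then $\pi_{j+1}-\pi_j=B_jg+m_vf_{\xi,y}$. Its integrals against $\mathcal X_k$ in $x$ are represented by $G-\widetilde G$, which annihilates $\mathcal X_k$ in $y$. This proves (4).

**Admissibility.** The vector $f_{\xi,y}$ also satisfies (9), with a larger constant. The factor $\operatorname{sgn}(x-v)m_v(x)$ is $C\sqrt k$-Lipschitz in $x-v$. Lemma 1 therefore gives

$$
|b_j|\le C\delta k,\qquad |\partial_xb_j|+|\partial_yb_j|+\sigma\|\nabla_\xi b_j\|\le C\delta k^{3/2}. \tag{10}
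$$

We have $\sum_j\delta_jk\le c_0\zeta$. For small $c_0$, summing (10) shows that $|B_{j+1}-a|\le\zeta$ and that (7) persists. Here only $b_j$ contributes to $\partial_{x_{j+1}}B_{j+1}$.

At two points a distance $t>0$ apart, the values of $b_j$ differ by at most

$$
C\delta k\min\{1,\sqrt k\,t/\sigma\}\le C\delta k^{1+s/2}\sigma^{-s}\min\{1,t^s\}=Cc_02^{-j}\zeta\min\{1,t^s\}.
$$

Summing over $j$ proves (1) for small $c_0$. Finally,

$$
\log\frac1{\sigma_r}=\sum_{j=1}^r(1+s)^{r-j}\Big(\log\frac1{c_0\lambda}+j\log2\Big)\le N_r\log\frac1{c\lambda},
$$

because $\sum_jj(1+s)^{1-j}$ converges and $(1+s)^{r-1}\le N_r$. □

## C ONE DIRECTION PER STAGE

We now place the chain in random directions. The following is a conditional, operator form of the near-orthogonality argument of Diakonikolas et al. (2017; 2021).

**Lemma 2 (A hidden plane).** *Let $\Delta(\xi,y)$ be Gaussian square-integrable, with $y\in\mathbb R^2$. Suppose that, for almost every $\xi$, it is orthogonal to all polynomials in $y$ of degree less than $k$. Let $U$ be a uniformly random orthonormal pair in $\mathbb R^{d'}$, with $d'\ge\max\{2,d/2\}$, and put $\Delta_U(\xi,x)=\Delta(\xi,U^\top x)$. Every fixed operator $A$ satisfies*

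$$
\mathbb E\|A\Delta_U\|^2\le(8k/d)^{k/2}\,\|A\|_{\mathrm{HS}}^2\,\|\Delta\|_2^2 .
$$

*Proof.* Let $U'$ be an independent copy of $U$. Expand $\Delta$ in normalised Hermite tensors in $y$, with coefficients $T_n(\xi)$. Then

$$
|\langle\Delta_U,\Delta_{U'}\rangle|=\Big|\mathbb E_\xi\sum_{n\ge k}\langle T_n,(U^\top U')^{\otimes n}T_n\rangle\Big|\le\|U^\top U'\|_{\mathrm{op}}^k\|\Delta\|_2^2 .
$$

Each of the four entries of $U^\top U'$ has $2k$-th moment at most $(2k-1)!!/d'^k\le(k/d')^k$. Thus $\mathbb E\|U^\top U'\|_{\mathrm{op}}^{2k}\le(8k/d)^k$. The covariance operator $R=\mathbb E[\Delta_U\otimes\Delta_U]$ obeys

$$
\|R\|_{\mathrm{op}}^2\le\|R\|_{\mathrm{HS}}^2=\mathbb E\langle\Delta_U,\Delta_{U'}\rangle^2\le(8k/d)^k\|\Delta\|_2^4 .
$$

The claim follows from $\mathbb E\|A\Delta_U\|^2=\operatorname{tr}(ARA^*)$. □

**Lemma 3 (One score for two instances).** *Suppose two instances have opposite clean labels on a set $E$. For any score, their detection errors sum to at least $2\eta_-\gamma(E)$. Their values of $1-\mathrm{AUROC}$ sum to at least $\eta_-^2\gamma(E)^2$.*

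*Proof.* Each recorded label has conditional probability at least $\eta_-$ under either instance. For $x\in E$, the flag assigned to $(x,y)$ is wrong under one of them. This proves the first claim.

Let $f$ be the first clean label, and let $x,x'\in E$. The pair $(x,-f(x)),(x',f(x'))$ is corrupted–clean under the first instance and clean–corrupted under the second. Its two ranking losses sum to one. Integrate over $E\times E$, noting that the AUROC normalisation divides by a number at most one. □

*Proof of Theorem 1.* Fix the detector's seed. Draw a uniform orthonormal frame $u_1,\dots,u_{r+1}$, and substitute $x_i=\langle u_i,x\rangle$ in Proposition 2. This preserves (1). Run the detector with the replies

$$
F_j=A_j\pi_j,\qquad j=1,\dots,r.
$$

By induction, $A_j$ depends only on $u_1,\dots,u_{j-1}$.

Let $\Delta_i=\pi_{i+1}-\pi_i$ and $j\le i\le r$. Conditionally on $u_1,\dots,u_{i-1}$, the operator $A_j$ is fixed and $(u_i,u_{i+1})$ is uniform in dimension $d-i+1$. Lemma 2 applies by (4), with $\|\Delta_i\|_2\le2$. Markov's inequality and a union bound give

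$$
\mathbb P\big(\|A_j\Delta_i\|>1/r\text{ for some }j\le i\le r\big)\le4r^4S^2(8k/d)^{k/2}<\tfrac12 . \tag{11}
$$

Outside this event, telescoping shows that every $F_j$ is admissible for both $\pi_r$ and $\pi_{r+1}$. For either instance, use the rule that returns $F_j$ while it remains admissible and exact replies thereafter. With probability at least $1/2$, the two runs output the same score.

The two normals form an angle whose tangent is $\sigma_r/(\sum_{i<r}\sigma_i^2)^{1/2}\ge\sqrt3\,\sigma_r/2$. Their clean labels therefore differ with probability at least $c\sigma_r$. Apply Lemma 3 and average over the frame, the two instances and the seed. Since $N_r\ge1$, constant prefactors can be absorbed into $(c\lambda)^{N_r}$. □

## D SEPARATING BOUNDARIES BY LOW MOMENTS

Let $P_K$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of degree at most $K$. For such a polynomial, Gaussian hypercontractivity states that $\|p\|_4\le3^{K/2}\|p\|_2$ (Janson, 1997). Hölder's inequality then gives

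$$
\|p\|_2\le3^K\|p\|_1. \tag{12}
$$

**Lemma 4 (Angular resolution).** *There is an integer constant $C_1\ge1$ with the following property. Let $\pi=B\operatorname{sgn}\langle w,\cdot\rangle$ and $\pi'=B'\operatorname{sgn}\langle w',\cdot\rangle$, where $B,B'\in[h,1]$. Suppose the normals form an angle $\alpha\ge C_1\kappa k^{-1-s/2}$, with $\kappa>0$. If $\alpha<1$, suppose also that some unit vector $e$ has $\langle e,w\rangle,\langle e,w'\rangle\ge1/2$, and that both $B$ and $B'$ satisfy*

$$
|B(x+te)-B(x)|\le2\kappa|t|^s. \tag{13}
$$

*Then $\|P_{C_1k}(\pi-\pi')\|_2\ge C_1^{-k}\alpha$.*

*Proof.* Use coordinates $y=R\cos\vartheta$, $t=R\sin\vartheta$ in a plane containing the normals. Define

$$
D_n(\vartheta)=\frac{\sin n\vartheta}{n\sin\vartheta},\qquad q_n=\frac{\operatorname{Im}(y+it)^n}{nt}=R^{n-1}D_n(\vartheta).
$$

The function $q_n$ is a polynomial of degree $n-1$, and $D_n\ge\sin1$ for $|\vartheta|\le1/n$.

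**Large angles: $\alpha\ge1/k$.** Let the $t$-axis bisect the normals. Orient $y$ so that the two clean labels equal $\operatorname{sgn}y$ and $-\operatorname{sgn}y$ on their disagreement region $|\sin\vartheta|<\sin(\alpha/2)$.

Take $p=yq_n^2$. Its angular mass $\int|\cos\vartheta|D_n^2\,d\vartheta$ is at least $c/n$. The part outside the disagreement region is at most $4/(n^2\sin(\alpha/2))$. Choosing $n$ to be a large constant multiple of $k$ makes the outside fraction at most $h/4$. Hence

$$
\int p(\pi-\pi')\,d\gamma\ge\big(2h(1-h/4)-h/2\big)\|p\|_1\ge h\|p\|_1 .
$$

Equation (12) completes this case.

**Small angles: $\alpha<1/k$.** Take $t=\langle w,x\rangle$, and orient $y$ so that the second boundary is $t=y\tan\alpha$. Put

$$
\Psi=yt\,q_k^4=R^{4k-2}H(\vartheta),\qquad H=\sin\vartheta\cos\vartheta\,D_k^4,\qquad p=\partial_e\Psi-\langle e,x\rangle\Psi .
$$

Writing $\gamma$ also for the Gaussian density, we have $p\gamma=\partial_e(\Psi\gamma)$. If $\bar B$ is bounded and constant along $e$, integration on lines parallel to $e$ gives

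$$
\int p\,\bar B\operatorname{sgn}\langle v,x\rangle\,d\gamma=-2\langle e,v\rangle\int_{v^\perp}\bar B\,\Psi\gamma,\qquad v\in\{w,w'\}. \tag{14}
$$

Replace $B$ and $B'$ on each such line by their values where it meets $w^\perp$. By (13), each changes by at most $4\kappa|t|^s$.

Let $I_k=\int_0^\infty R^{4k-2}e^{-R^2/2}dR$. The function $\Psi$ vanishes on $w^\perp$. On $w'^\perp$ it is nonnegative, and

$$
\int_{w'^\perp}\Psi\gamma=I_kH(\alpha)/\pi\ge cI_k\alpha .
$$

Therefore

$$
\int p(\pi-\pi')\,d\gamma\ge cI_k\alpha-8\kappa\int|p|\,|t|^s\,d\gamma. \tag{15}
$$

To bound the last term, put $\varrho=(1+k|\sin\vartheta|)^{-1}$. Then $|D_k|\le2\varrho$ and $|\sin\vartheta|\le1/(k\varrho)$. Differentiation gives $|D_k'|\le2/|\sin\vartheta|$, and Bernstein's inequality gives $|D_k'|\le k$. Thus $|D_k'|\le4k\varrho$, and $k|H|+|H'|\le C\varrho^3$. It follows that

$$
|p|\le CR^{4k-3}\Big(1+\frac{R(R+|Z|)}k\Big)\varrho^3 ,
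$$

where $Z$ is the part of $\langle e,x\rangle$ from outside the plane. It is independent of $(R,\vartheta)$ and has variance at most one.

Under the probability density $I_k^{-1}R^{4k-2}e^{-R^2/2}$, the mean of $R^b$ is at most $Ck^{b/2}$ for $0\le b\le3$. Also $\int\varrho^2\,d\vartheta\le C/k$. For $b\in\{0,s\}$ we conclude that

$$
\int|p|\,|t|^b\,d\gamma\le CI_kk^{b/2}\int\varrho^3|\sin\vartheta|^b\,d\vartheta\le CI_kk^{-1-b/2}.
$$

For large $C_1$, the right side of (15) is therefore at least $c\alpha\|p\|_1$. Since $\deg p<4k$, equation (12) finishes the proof. □

*Proof of Theorem 2.* Let $\varepsilon'=c\varepsilon$ with $c$ small, and define

$$
\sigma_0=1,\qquad \sigma_j=\max\{4C_1\lambda\sigma_{j-1}^{1+s},\ \varepsilon'\},\qquad \alpha_j=\frac{\sigma_j}{4\sigma_{j-1}} .
$$

If the constant in the theorem is large enough, the scales are nonincreasing and $\sigma_r=\varepsilon'$.

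At stage $j$, form $M$ from the current $u$ and $\sigma=\sigma_{j-1}$. Use the operator

$$
A_jf=3C_1^k\alpha_j^{-1}\,P_{C_1k}(f\circ M).
$$

The density of $N(0,M^2)$ relative to $\gamma$ is at most $1/\sigma$. Composition with $M$ therefore has norm at most $\sigma^{-1/2}$. Since $\alpha_j\sqrt\sigma\ge\varepsilon'/4$,

$$
\|A_j\|_{\mathrm{HS}}\le\frac{12C_1^k}{\varepsilon'}\binom{d+C_1k}{d}^{1/2}\le\frac{(2d/k)^{Ck}}\varepsilon .
$$

We show by induction that any two instances consistent with the first $j$ replies have normals within angle $\sigma_j/2$. For two such instances,

$$
\|P_{C_1k}(\pi\circ M-\pi'\circ M)\|_2\le\tfrac23C_1^{-k}\alpha_j. \tag{16}
$$

For $j=1$, we have $M=I$. Lemma 4 with $e=w$ and $\kappa=\zeta$ shows that the angle is less than $\alpha_1=\sigma_1/4$.

For $j>1$, the induction hypothesis lets us write $w\propto u+\sigma v$ and $w'\propto u+\sigma v'$, where $v,v'\perp u$ have norm at most one. The magnified normals are proportional to $u+v$ and $u+v'$, so both lie within $45^\circ$ of $u$. Condition (13) holds for the magnified instances with $e=u$ and $\kappa=\zeta\sigma^s$. By Lemma 4 and (16), their angle is less than $\alpha_j$.

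Central projection from this spherical cap onto $u+u^\perp$ is $2$-Lipschitz, and its inverse is $1$-Lipschitz. Hence

$$
\angle(w,w')\le\sigma\|v-v'\|\le2\sigma\alpha_j=\sigma_j/2 .
$$

The true instance is always consistent, so the final $u$ has angle $\theta\le\varepsilon'/2$ with $w$. The detection error equals $\theta/\pi$.

For the AUROC, write $u=w\cos\theta+v\sin\theta$ with a unit vector $v\perp w$. A corrupted–clean pair $(X,X')$ can be misordered or tied only if

$$
|\langle w,X\rangle|+|\langle w,X'\rangle|\le\tan\theta\,\big(|\langle v,X\rangle|+|\langle v,X'\rangle|\big).
$$

Conditioning on the right side shows that this event has $\gamma\otimes\gamma$-measure at most $C\theta^2$. The laws of corrupted and clean features have densities at most $1/\eta_-$ and $2$ relative to $\gamma$. Thus $1-\mathrm{AUROC}\le C\theta^2\le\varepsilon^2$. □

*Proof of Proposition 1.* Use the preceding schedule with $4C_1\lambda$ replaced by $C_2\zeta$, for a large constant $C_2$. Measure the stage-$j$ statistic to Euclidean or Frobenius error $c\alpha_j$. There are at most $d^2$ polynomial tests, each of bounded Gaussian norm, so the budget is at most $Cd/\varepsilon$.

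At the first stage, $|B-B(0)|\le2\zeta$. The vector $\int x\pi\,d\gamma$ is therefore within $2\zeta$ of $B(0)\sqrt{2/\pi}\,w$. Its estimate has angle at most $\sigma_1/2$ with $w$.

At a later stage, let $\widetilde w$ be the magnified unit normal, which is within $45^\circ$ of $u$. For a unit vector $v$, apply (14) and the subsequent replacement with $e=u$ and $\Psi=\langle v,x\rangle^2$. This gives

$$
\Big|v^\top\Gamma v-2\langle u,\widetilde w\rangle\int_{\widetilde w^\perp}B(Mx)\langle v,x\rangle^2\gamma\Big|\le C\zeta\sigma^s .
$$

The comparison matrix annihilates $\widetilde w$, and its other eigenvalues are at least $h/\sqrt{2\pi}$. For large $C_2$, the lowest eigenvector of the symmetrised estimate is thus within angle $\alpha_j/2$ of $\widetilde w$. Both lie within $60^\circ$ of $u$, where central projection is $4$-Lipschitz. Undoing the magnification gives angle at most $2\sigma\alpha_j=\sigma_j/2$. The final accuracy follows as in Theorem 2. □

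## E PROOFS OF THE CONSEQUENCES

*Proof of Corollary 1.* A configuration's gradient depends on the labels only through $\int v\Phi\pi\,d\gamma$, as in Theorem 1 of Anonymous (2026). This operator has Hilbert–Schmidt norm at most one. Stack these operators and multiply by $2d^{2\nu}$. The resulting budget is at most $2d^{5\nu/2}$.

Apply (11) with $r=1$ and a fixed $k>10\nu$. For large $d$, it provides two instances whose label moments differ by at most $d^{-2\nu}/2$ in every configuration. Their clean labels differ with probability at least $c\lambda$.

The label-free part of the objective is convex and $(1+\rho)$-smooth, so its gradient step is nonexpansive. Step sizes are at most two. The two states at step $t$ consequently differ by at most $td^{-2\nu}$. The same holds for the logits because $\|\Phi\|\le1$. □

*Proof of Corollary 2.* For the first statement, put $K=\varepsilon^{-1/\beta_r}\in[1,\sqrt d]$. Constants may now depend on $\zeta$. Taking $k=\lceil CK\rceil$ in Theorem 2 gives $\log S_r\le CK\log d$.

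For the lower bound, take $k=\lfloor c'K\rfloor$ with $c'$ small. If $k\ge1$, then $(c\lambda)^{N_r}>\varepsilon$, and Theorem 1 gives $\log S_r\ge cK\log d$.

If $k=0$, then $K$ is bounded, and it suffices to prove $\log S_r\ge c\log d$. Consider the mean-zero instances $\pm a\operatorname{sgn}\langle u,x\rangle$ with $u$ uniform, and reply zero at every stage. Suppose $S\le(d/8)^{1/4}/(3r^2)$. Lemma 2 with $k=1$ shows that these replies are admissible for both signs with probability at least $1/2$. By Lemma 3, the worst-case error is at least $\eta_-/2$. Choosing $\varepsilon_0<\eta_-/2$ completes the first statement.

For the second, choose a constant $k$ with $C\lambda\le1/2$. Theorem 2 achieves error $\varepsilon\ge1/d$ at budget $d^{\nu_0}$ whenever $N_r\ge\log_2(1/\varepsilon)$.

Conversely, suppose $r$ stages suffice at budget $d^\nu$. We may assume $r\le(\log d)^2$, since otherwise the claimed lower bounds already hold. Theorem 1 with a fixed $k>4\nu$ forces $N_r\ge c\log(1/\varepsilon)$, where $c$ depends on $\nu$. The result follows from $N_r=r$ for $s=0$ and $N_r=((1+s)^r-1)/s$ for $s>0$. □
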